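# Skew-Symmetric Eigenmatrices of Pair-to-Pair Affinity Tensors: Discrimination in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pair-to-pair tensor spectral clustering describes four samples by the ratio $R$ of their interpair to intrapair distances, and turns $R$ into an affinity through a link function. Two pure pairs from different populations should receive a lower affinity than two mixed pairs. So far, this has been studied only in the limit of infinite dimension. This article asks which links make it true on average in every dimension and for all distributions. The question is equivalent to one about the eigenvalues with skew-symmetric eigenmatrices. For dissimilarities of negative type we answer it completely: the admissible continuous links are exactly the positive mixtures of an explicit family of logarithms. The exponential link and the anchor-based tensor both fail, whereas $2/(1+R)$ succeeds. The mean of the latter is at most $2/3$, with equality only for identical populations, and no moments are needed. The method also shows that the mean of the classical $R^2$ in a balanced analysis of variance detects every difference between distributions.**

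***Index Terms*— Affinity tensor, eigenmatrix, energy distance, high-dimension-low-sample-size (HDLSS) data, negative type, tensor spectral clustering (TSC).**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ n,\ c$ | Numbers of samples, features, and clusters. |
| $d_{ij}$ | Dissimilarity of $x_i$ and $x_j$. |
| $A,\ B,\ C,\ S$ | The three pair sums of four samples, and their total. |
| $w$ | Intrapair share $2A/S$. |
| $\mathcal T^g$ | Ratio tensor with link $g$. |
| $\mathcal T^{\exp},\ \mathcal T^\star$ | Exponential and anchor-based tensors. |
| $\kappa,\ \Delta$ | Contrast of a tensor, and its mean. |

## I. Introduction

TSC replaces the affinity matrix of spectral clustering by a tensor of similarities among several samples. One motivation is HDLSS data, whose pairwise distances concentrate [3], [4]. Peng et al. [2] introduced a fourth-order tensor that compares two pairs of samples through the exponential of a distance ratio, and clustered the data with its eigenmatrices.

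Hu et al. [1] stated what such a tensor should do: its entry should be smaller when the two pairs come from different populations. To achieve this, they replaced the distances by anchor-based distances and analyzed the limit $n\to\infty$. That analysis needs concentration and sees only differences in location and overall scale. It does not say whether any pair-to-pair tensor discriminates in a fixed dimension.

This article shows that the ratio itself does, provided the exponential is replaced by a suitable link. The relevant object is the skew-symmetric half of the eigenmatrices, which to our knowledge has not been examined. Our contributions are the following.

1) We identify discrimination with the sign of the skew eigenvalues, and show that both existing tensors violate it for all values of their parameters (see Section III-A).
2) We determine all continuous links that give the correct sign on all data of negative type. Each nonconstant one separates any two distinct populations, in any dimension (see Section III-B).
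3) We deduce characterizations of equality of distributions by the expected explained variance, and of independence by the covariance of two tensors (see Section IV).

## II. Related Works

### A. Distance-Based Comparison of Populations

Sarkar and Ghosh [4] proved that averaged anchor-based distances give perfect clustering as $n\to\infty$. In fixed dimension the standard tool is the energy distance [5],
$$\mathcal E(P,Q)=2\,\mathbb E\,d(X,Y)-\mathbb E\,d(X,X')-\mathbb E\,d(Y,Y'),$$
where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent. It separates laws with finite first moments exactly when $d$ has *strong* negative type [6], [7]. This excludes the squared Euclidean distance, and the Manhattan and Hamming distances for $n\ge2$.

Gaussian kernels avoid these restrictions but need a bandwidth [8]. Henze and Jiménez-Gamero [9] recently analyzed a logarithmic energy distance on Hilbert spaces by integrating over bandwidths, a device we also use. Ball divergence [10] and projection averaging [11] give bounded, tuning-free statistics from balls and angles.

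The closest four-point construction is that of Bergsma and Dassios [12], who normalize the energy kernel by taking its sign. This works on the real line [12], [13], but they show that it fails in $\mathbb R^8$. Our simplest link instead divides the same kernel by the sum of all six distances. We show that this works on every space of negative type, with neither moments nor strong type.

Our classification is modeled on Schoenberg's characterization of the functions of one distance that are positive definite in all dimensions [15]. We know of no earlier such theorem for a ratio of distances.

### B. Pair-to-Pair Affinity Tensors

*Definition 1 (Negative Type):* A space of negative type is a set identified with a subset of a separable real Hilbert space in such a way that $d(x,y)=|x-y|^2$. A population is a Borel probability measure on it.

The Euclidean, squared Euclidean, Manhattan, and Hamming distances all admit such an identification [6], [14]. For samples $x_i,x_j,x_k,x_l$, put
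$$A=d_{ik}+d_{jl},\quad B=d_{il}+d_{jk},\quad C=d_{ij}+d_{kl},\quad S=A+B+C.$$
In the form given in [1], the tensor of [2] is
$$\mathcal T^{\exp}_{ijkl}=\exp\Big(-\sigma\frac{B+C}{A+\varepsilon}\Big).\tag{1}$$
For $\varepsilon=0$ it is a function of $R=(B+C)/A$, or equivalently of
$$w=\frac{2A}{S}=\frac{2}{1+R}.$$
Negative type gives $0\le w\le1$, by (7) below. We set $w=2/3$ when $S=0$.

*Definition 2 (Ratio Tensor):* A link is a continuous function $g:[0,1]\to\mathbb R$. Its ratio tensor is $\mathcal T^g_{ijkl}=g(w)$.

The anchor-based tensor of [1] is $\mathcal T^\star_{ijkl}=\exp(-\sigma\zeta/(\eta+\varepsilon))$. Written in Euclidean distances,
$$\zeta=\sum_{e\in\{ik,jl\}}\ \sum_{f\in\{ij,il,kj,kl\}}(d_e-d_f)^2,$$
$$\eta=\sqrt n\,\big(|d_{ij}-d_{kj}|+|d_{il}-d_{kl}|+|d_{jk}-d_{lk}|+|d_{ij}-d_{il}|\big).$$
Equation (11) of [1] prints the first term of $\eta$ twice. We use both anchors, as the accompanying text prescribes.

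A tensor acts on matrices by $(\mathcal T\cdot V)_{ij}=\sum_{k,l}\mathcal T_{ijkl}V_{kl}$. All tensors above satisfy $\mathcal T_{ijkl}=\mathcal T_{klij}=\mathcal T_{jilk}$, so this action is self-adjoint and commutes with transposition. We call its $\binom m2$ eigenvalues on skew-symmetric matrices the **skew eigenvalues**.

## III. Method

Section III-A relates discrimination to the skew eigenvalues and examines the existing tensors. Section III-B gives the classification. Section III-C treats estimation.

### A. Skew Eigenvalues of the Existing Tensors

*Definition 3 (Contrast):* The contrast of a tensor is
$$\kappa_{ijkl}=\mathcal T_{ijlk}-\mathcal T_{ijkl},$$
viewed as a kernel in the ordered pairs $(x_i,x_j)$ and $(x_k,x_l)$. For a finite signed measure $\pi$ on ordered pairs, let $\Delta(\pi)=\iint\kappa\,d\pi\,d\pi$.

If $\pi=P\otimes Q$, then $x_i,x_k\sim P$ and $x_j,x_l\sim Q$. In this case $\Delta$ is the mean affinity of two mixed pairs minus that of two pure pairs, so a discriminating tensor should have $\Delta\ge0$. A general joint law $\pi$ also allows matched samples, such as two measurements of one subject.

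*Lemma 1:* On a finite dataset, $\Delta(\pi)\ge0$ for all joint laws $\pi$ if and only if all skew eigenvalues are nonpositive. The inequality then holds for all signed $\pi$.

*Proof:* The contrast is antisymmetric in $(i,j)$ and in $(k,l)$. Hence, with $V=\pi-\pi^\top$,
$$\Delta(\pi)=\tfrac14\Delta(V)=-\tfrac12\langle V,\mathcal T\cdot V\rangle.\tag{2}$$
Up to a positive factor, every nonzero skew-symmetric matrix arises from a joint law, namely its normalized entrywise positive part. □

*Proposition 1 (Exponential Tensor):* Let $\sigma>0$ and $\varepsilon\ge0$.

1) Under the Euclidean distance, $\mathcal T^{\exp}$ has a positive skew eigenvalue on some dataset.
2) Under the Hamming distance, there are binary populations with $\Delta(P\otimes Q)<0$.

*Proposition 2 (Anchor-Based Tensor):* For all $\sigma,\varepsilon>0$ and $n\ge2$, there are populations on three points of $\mathbb R^n$ for which $\mathcal T^\star$ has $\Delta(P\otimes Q)<0$.

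*Proof of both:* See Supplement A. □

These statements concern finite dimensions, so they are separate from the limit analysis in [1].

### B. Discriminating Tensors via Logarithmic Links

For $\lambda>0$, let
$$g_\lambda(w)=\frac{\log(1+(\lambda-1)w)}{\log\lambda},\qquad g_1(w)=w.$$
Each $g_\lambda$ increases from $0$ to $1$.

*Definition 4 (Logarithmic Link):* A link is logarithmic if, for some finite nonnegative measure $\nu$ on $(0,\infty)$,
$$g(w)=g(0)+\int g_\lambda(w)\,d\nu(\lambda).\tag{3}$$

*Theorem 1 (Classification):* For a link $g$, the following are equivalent.

1) $\Delta(\pi)\ge0$ for every joint law on every space of negative type.
2) The skew eigenvalues of $\mathcal T^g$ are nonpositive on every dataset of negative type.
3) They are nonpositive on every binary dataset with the Hamming distance.
4) The link $g$ is logarithmic.

*Proof:* Lemma 1 gives 1) ⇒ 2), and 2) ⇒ 3) is immediate. Supplement B proves 4) ⇒ 1), and Supplement C proves 3) ⇒ 4). □

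By Fatou's lemma, a nonconstant logarithmic link has $\liminf_{w\downarrow0}(g(w)-g(0))/w>0$. Thus an admissible affinity cannot decay faster than $1/R$. For example, with $q>0$, the affinity $(1+R)^{-q}$ is admissible exactly when $q\le1$. For $q<1$ this follows by integrating $w^{q-1}\propto\int_0^\infty a^{q-1}(w+a)^{-1}da$.

The next theorem shows that the correct sign already forces strict discrimination.

*Theorem 2 (Discrimination in Every Dimension):* Let $g$ be a nonconstant logarithmic link, and consider any space of negative type.

1) $\Delta(P\otimes Q)=0$ if and only if $P=Q$.
2) If $g$ is not affine, then $\Delta(\pi)=0$ if and only if the joint law $\pi$ is invariant under exchanging its two coordinates. In particular, all skew eigenvalues are strictly negative on any dataset of distinct samples.
3) For $g(w)=w$ and $\pi=P\otimes Q$,
$$\mathbb E\,w=\tfrac23(1-\Delta)\le\tfrac23,\tag{4}$$
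with equality if and only if $P=Q$. If $0<\mathbb ES^2<\infty$, then
$$\Delta\ge\frac{2\,\mathcal E(P,Q)^2}{\mathbb ES^2}.\tag{5}$$

*Proof:* See Supplement B. □

### C. Sampling Strategy and Complexity Analysis

The reference value $2/3$ in (4) is the same for every population, so two groups can be compared without forming the tensor. Average $w$ over $N$ disjoint quadruples, each with two samples from each group. Declare the groups different if the average is at most $2/3-\sqrt{\log(1/\alpha)/(2N)}$.

By Hoeffding's inequality, the false alarm probability is at most $\alpha$. The probability of a miss is also at most $\alpha$ once $N\ge9\log(1/\alpha)/(2\Delta^2)$. The cost is $\mathcal O(Nn)$ for the distances listed in Section II-B.

## IV. Examples and Results

All values in this section come from closed formulas. No numerical experiments were run.

### A. The HDLSS Limit

Take the Euclidean distance. As in [1] and [3], suppose that $n^{-1}d_{ij}^2\to\tau_p^2+\tau_q^2+a_{pq}$ in probability for distinct samples from clusters $p$ and $q$, with $\tau_p>0$, $a_{pq}\ge0$, and $a_{pp}=0$. For two pure pairs,
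$$n^{-1}(B^2-A^2)\to4a_{pq}+2(\tau_p-\tau_q)^2,$$
and $n^{-1/2}(B-C)\to0$. Hence the limit of $w$ is below $2/3$ whenever the locations or scales differ. No anchors are needed.

In the Gaussian example of [1], $(\tau_1^2,\tau_2^2,a_{12})=(0.5,2,1)$, and $w\to6/(3+2\sqrt{14})\approx0.572$. With $\sigma=1$, the exponential tensor tends to $e^{-2\sqrt{14}/3}\approx0.083<e^{-2}$. The value $0.154$ reported in [1] counts one population's intrapair distance twice. The exponential link therefore behaves correctly on that example, and its failure in Proposition 1 has a different cause.

### B. Populations Invisible to the Energy Distance

Under the Hamming distance, let $P$ be uniform on $\{00,11\}$ and $Q$ uniform on $\{01,10\}$. Then $B=C=2$, and $A$ equals $0,2,4$ with probabilities $\frac14,\frac12,\frac14$. Thus $\mathcal E(P,Q)=0$, but $\mathbb Ew=7/12<2/3$.

### C. Explained Variance

Consider $c\ge2$ clusters of $r\ge2$ samples each, with $m=cr$. Put
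$$\mathrm{SST}=\frac1m\sum_{i<j}d_{ij},\qquad \mathrm{SSW}=\frac1r\sum_{\substack{i<j\\ \text{same cluster}}}d_{ij},\qquad \mathsf R^2=1-\frac{\mathrm{SSW}}{\mathrm{SST}}.$$
Set $\mathsf R^2=(c-1)/(m-1)$ if $\mathrm{SST}=0$. For the squared Euclidean distance this is the classical explained variance, and in general it is the distance-based version of [19]. When $c=r=2$, it equals $1-w$.

*Theorem 3:* Let the samples be independent, with cluster $p$ drawn from an arbitrary population $P_p$ on a space of negative type. Then
$$\mathbb E\,\mathsf R^2\ge\frac{c-1}{m-1},$$
with equality if and only if $P_1=\dots=P_c$.

*Proof:* See Supplement D. □

So a statistic designed to compare means detects, in expectation, every difference in distribution. For instance, two samples from $\mathcal N(0,1)$ against two zeros give $\mathsf R^2=\xi_1^2/(\xi_1^2+2\xi_2^2)$ with independent standard normal $\xi_1,\xi_2$. Its mean is $\sqrt2-1>1/3$.

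Equal cluster sizes are needed. With three normal samples against two zeros, the classical $\mathsf R^2$ has mean $\int_0^1 2v^2/(5-3v^2)\,dv\approx0.221<1/4$.

### D. Tensors of Two Views

*Theorem 4:* Let $(X,\tilde X)$ be a random element of a product of two spaces of negative type. From four independent copies, compute $w$ in the first view and $\tilde w$ in the second. Then $\operatorname{Cov}(w,\tilde w)\ge0$, with equality if and only if $X$ and $\tilde X$ are independent.

*Proof:* See Supplement D. □

This is a bounded, scale-free, four-point measure of dependence that remains valid where the sign covariance of [12] can be negative.

## V. Conclusion

A ratio tensor discriminates on all data of negative type exactly when its link is logarithmic. Every nonconstant such link separates all pairs of populations, without concentration or moment assumptions. The simplest choice is $2/(1+R)$.

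Two limitations remain. First, the necessity in Theorem 1 uses Hamming data and arbitrary joint laws. If only the Euclidean distance or only independent populations are considered, logarithmic links still work, but we have not determined whether others do. In particular, we leave open whether (1) with $\sigma=1$ can fail under both restrictions at once. Second, Theorems 2–4 concern expectations, and we do not claim greater power or clustering accuracy than existing methods.

## Supplementary Material

### A. Proofs of Propositions 1 and 2

*Proposition 1, part 1).* Take $N$ ordered pairs of the form $(e_0+e,\,-e_0+e)$ and $N$ of the form $(e_0+e,\,-e_0-e)$. Here $e_0$ is a common coordinate vector, and each pair has its own coordinate vector $e$. The two types have lengths $c_1=2$ and $c_2=2\sqrt2$.

Two different pairs, of types $\alpha$ and $\beta$, have $A=2\sqrt2$, $B=2\sqrt6$, and $C=c_\alpha+c_\beta$. Their contrast is
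$$e^{-t_1(A+c_\alpha+c_\beta)}-e^{-t_2(B+c_\alpha+c_\beta)},\qquad t_1=\frac{\sigma}{B+\varepsilon}\ne t_2=\frac{\sigma}{A+\varepsilon}.$$
Give each pair of the first type the weight $e^{t_1c_1}/N$, and each of the second the weight $-e^{t_1c_2}/N$. These weights cancel the first exponential, and the diagonal terms contribute $O(1/N)$. Therefore
$$\Delta\to-e^{-t_2B}\big(e^{(t_1-t_2)c_1}-e^{(t_1-t_2)c_2}\big)^2<0.$$
By (2), some skew eigenvalue is positive for large $N$.

*A reduction for the other two claims.* Let $P_1,Q_1$ be finitely supported populations, $H=P_1-Q_1$, and $o$ the origin. Put $P=(1-\gamma)\delta_o+\gamma P_1$ and $Q=(1-\gamma)\delta_o+\gamma Q_1$. Then
$$P\otimes Q-Q\otimes P=\gamma(H\otimes\delta_o-\delta_o\otimes H)+O(\gamma^2),$$
and (2) gives
$$\Delta(P\otimes Q)=\gamma^2\Delta(H\otimes\delta_o)+O(\gamma^3).\tag{6}$$
It suffices to make $\Delta(H\otimes\delta_o)$ negative.

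*Proposition 1, part 2).* Use the points $x=(z,\mathbf 1-z)$ with $z\in\{0,1\}^N$. If $z$ and $z'$ differ in $h$ places, the pairs $(x,o)$ and $(x',o)$ have $A=2h$ and $B=C=2N$. Their contrast is $\psi_N(h/N)$, where
$$\psi_N(a)=e^{-\sigma(1+a)/(1+\varepsilon_N)}-e^{-2\sigma/(a+\varepsilon_N)},\qquad\varepsilon_N=\frac{\varepsilon}{2N}.$$
These functions converge uniformly on $[0,1]$, with all derivatives, to $\psi(a)=e^{-\sigma(1+a)}-e^{-2\sigma/a}$.

We claim that $(-1)^j\psi^{(j)}(1/2)<0$ for some $j\ge1$. Suppose not. The expansion of $\psi$ in powers of $1/2-a$ converges on $(0,1)$, and its nonconstant coefficients are nonnegative. Hence, for all $j\ge1$,
$$0\le(-1)^j\psi^{(j)}(1/2)\le(-1)^j\psi^{(j)}(0+)=\sigma^je^{-\sigma}.$$
The expansion would then be entire, contradicting the essential singularity of $\psi$ at $0$.

Fix such a $j$. Let $P_1$ and $Q_1$ be uniform on the points whose first $j$ bits have even and odd parity, respectively. For independent $h_1\sim\mathrm{Bin}(j,\frac12)$ and $h_2\sim\mathrm{Bin}(N-j,\frac12)$,
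$$\Delta(H\otimes\delta_o)=4\,\mathbb E\Big[(-1)^{h_1}\psi_N\Big(\frac{h_1+h_2}{N}\Big)\Big]=\frac{4(-1)^j}{(2N)^j}\big(\psi^{(j)}(1/2)+o(1)\big).$$
The last step uses the mean value theorem for $j$th differences and $h_2/N\to1/2$ in probability. The result is negative for large $N$. □

*Proposition 2.* Let $x,x'$ be at distance $s$ from $o$ and at distance $a\le s$ from each other. The quadruple $(x,o,x',o)$ has $\zeta\ge4s^2$ and $\eta=0$, so its affinity is at most $e^{-4\sigma s^2/\varepsilon}$. The quadruple $(x,o,o,x')$ has $\zeta=2s^2+2(s-a)^2$ and $\eta=\sqrt n(4s-2a)$.

As $s\to\infty$, the contrast $J(a)$ of $(x,o)$ and $(x',o)$ therefore satisfies
$$J(0)=e^{-(1+o(1))\sigma s/\sqrt n},\qquad J(s/2)=e^{-(5/6+o(1))\sigma s/\sqrt n}.$$
Take $a=s/2$ and $H=\delta_x-\delta_{x'}$. Then $\Delta(H\otimes\delta_o)=2J(0)-2J(s/2)<0$ for large $s$. □

### B. Sufficiency in Theorem 1 and Proof of Theorem 2

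In the Hilbert space of Definition 1, put
$$u=x_i-x_j,\quad s=x_i+x_j,\quad u'=x_k-x_l,\quad s'=x_k+x_l.$$
Expanding the squares gives
$$U:=B-A=2\langle u,u'\rangle,\qquad C=|u|^2+|u'|^2,\qquad A+B=C+|s-s'|^2.\tag{7}$$
In particular, $|U|\le C\le S/2$. Under $\pi\otimes\pi$, the primed variables are an independent copy of the unprimed ones.

The first lemma is a vector-valued form of the known strict positivity of the Gaussian kernel [8].

*Lemma 2:* Let $\xi$ and $Z$ be random elements of separable Hilbert spaces, with $\xi$ bounded. Let $(\xi',Z')$ be an independent copy. Then
$$\mathbb E\big[\langle\xi,\xi'\rangle e^{-|Z-Z'|^2}\big]\ge0.$$
Equality implies $\mathbb E[\xi f(Z)]=0$ for every bounded Borel $f$.

*Proof:* Expand $e^{2\langle Z,Z'\rangle}$. By dominated convergence, the expectation equals
$$\sum_{j\ge0}\frac{2^j}{j!}\,\big\|\mathbb E\big[e^{-|Z|^2}\,\xi\otimes Z^{\otimes j}\big]\big\|^2.$$
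If this vanishes, summing the exponential series gives $\mathbb E[\langle b,\xi\rangle e^{-|Z|^2}e^{\mathrm i\langle a,Z\rangle}]=0$ for all vectors $a,b$. A finite signed measure on a separable Hilbert space is determined by its Fourier transform. Hence $\mathbb E[\langle b,\xi\rangle\mid Z]=0$ for all $b$. □

*Lemma 3:* For $\alpha,\beta>0$ and odd $r\ge1$, let
$$I_r=\mathbb E\big[U^re^{-\alpha C-\beta|s-s'|^2}\big]$$
under $\pi\otimes\pi$. Then:

1) $I_r\ge0$.
2) If $I_r=0$ for all odd $r$, then $\pi$ is invariant under exchanging its coordinates.
3) If $\pi=P\otimes Q$, then $I_1=0$ if and only if $P=Q$.

*Proof:* Apply Lemma 2 with $\xi=e^{-\alpha|u|^2}u^{\otimes r}$ and $Z=\sqrt\beta\,s$. This gives 1), and shows that $I_r=0$ implies
$$\mathbb E\big[e^{-\alpha|u|^2}u^{\otimes r}f(s)\big]=0\quad\text{for all bounded Borel }f.\tag{8}$$

For 2), summing the sine series in (8) gives
$$\mathbb E\big[e^{-\alpha|u|^2}\sin\langle b,u\rangle\,e^{\mathrm i\langle a,s\rangle}\big]=0\quad\text{for all }a,b.$$
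So the law of $(u,s)$, weighted by $e^{-\alpha|u|^2}$, is invariant under $u\mapsto-u$. The weight is positive and even, so the unweighted law is invariant too.

For 3), if $P=Q$, then $I_1=0$ by exchanging $x_i$ and $x_j$. Conversely, take $r=1$ and $f(s)=e^{-\alpha|s|^2+\langle a,s\rangle}$ in (8). Since $|u|^2+|s|^2=2|x_i|^2+2|x_j|^2$, independence gives $G\nabla F-F\nabla G=0$, where
$$F(a)=\int e^{-2\alpha|x|^2+\langle a,x\rangle}dP(x),\qquad G(a)=\int e^{-2\alpha|x|^2+\langle a,x\rangle}dQ(x).$$
Thus $F/G$ is constant. These Laplace transforms are finite everywhere, so they determine their measures. Hence $e^{-2\alpha|x|^2}P$ and $e^{-2\alpha|x|^2}Q$ are proportional, and $P=Q$. □

*Theorem 1, 4) ⇒ 1).* Consider first the link $g_\lambda$, and put
$$L=C+\lambda(A+B)=(1+\lambda)C+\lambda|s-s'|^2.$$
For $\lambda\ne1$ and $S>0$, Frullani's integral gives
$$\kappa=\frac1{\log\lambda}\log\frac{L+(\lambda-1)U}{L-(\lambda-1)U}=\frac2{\log\lambda}\int_0^\infty e^{-tL}\sinh\big((\lambda-1)tU\big)\frac{dt}t.$$
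If $S=0$, both $\kappa$ and the integral vanish.

Since $|U|\le L/(1+\lambda)$, the integral stays uniformly bounded when $U$ is replaced by $|U|$. We may therefore expand $\sinh$ and apply Fubini's theorem:
$$\Delta_\lambda(\pi)=\sum_{r\text{ odd}}\frac{2(\lambda-1)^r}{r!\,\log\lambda}\int_0^\infty t^{r-1}\,\mathbb E\big[U^re^{-tL}\big]\,dt.\tag{9}$$
All coefficients in (9) are positive. For $\lambda=1$ we have $L=S$ and $\kappa=2U/S$, so
$$\Delta_1(\pi)=2\int_0^\infty\mathbb E\big[Ue^{-tS}\big]\,dt.\tag{10}$$
Each expectation in (9) and (10) is an $I_r$ with $\alpha=t(1+\lambda)$ and $\beta=t\lambda$. Hence $\Delta_\lambda\ge0$. For the link (3), $\Delta=\int\Delta_\lambda\,d\nu\ge0$. □

*Theorem 2.* If $\pi$ is invariant under exchange, then $\Delta=0$ by antisymmetry.

For 1), let $P\ne Q$. By Lemma 3, the term $r=1$ is positive for every $t$ and $\lambda$. Since $\nu\ne0$, we get $\Delta>0$.

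For 2), $\nu$ is not concentrated at $1$. So $\Delta=0$ forces $\Delta_\lambda=0$ for some $\lambda\ne1$. For almost every $t$, all expectations in (9) then vanish together, and Lemma 3 gives the invariance. The statement about eigenvalues follows from (2).

For 3), the quantities $2A/S$, $2B/S$, $2C/S$ sum to $2$, and the last two have the same law. Hence $\Delta=1-\frac32\mathbb Ew$, which is (4). Put $M=\mathbb ES^2/2$. Since $\mathbb EU=\mathcal E\ge0$ and $|U|\le S/2$, we have $\mathbb E[Ue^{-tS}]\ge\mathcal E-tM$. The integrand of (10) is also nonnegative, so
$$\Delta\ge2\int_0^{\mathcal E/M}(\mathcal E-tM)\,dt=\mathcal E^2/M.\qquad\square$$

### C. Necessity in Theorem 1

We use two classical facts.

* **(F1)** Let $F$ be bounded and continuous on $[0,\infty)^2$, with every matrix $[F(z_\alpha+z_\beta)]$ positive semidefinite. Then $F$ is the Laplace transform of a finite nonnegative measure on $[0,\infty)^2$ [16, Sec. 4.4].
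* **(F2)** A smooth function $\Psi$ on $(0,\infty)^2$ satisfies $(-\partial_a)^p(-\partial_b)^q\Psi\ge0$ for all $p,q\ge0$ if and only if it is the Laplace transform of a nonnegative measure on $[0,\infty)^2$. The measure is unique. This is the Bernstein–Hausdorff–Widder–Choquet theorem [17, Sec. 2].

Assume statement 3) of Theorem 1. By unary coding, every finite subset of $\mathbb Z^n$ with the Manhattan distance is isometric to a binary dataset. Lemma 1, scale invariance, and continuity of $g$ then give $\Delta\ge0$ for all finitely supported signed measures on ordered pairs of distinct points of $(\mathbb R^n,\ell_1)$.

*Step 1: A positive definite function of two variables.* Fix $\delta>0$, finitely many types $(a_\alpha,b_\alpha)\in[0,\infty)^2$, and real weights $v_\alpha$. For each type take $N$ ordered pairs
$$\Big(\tfrac\delta2e_0+\tfrac{a_\alpha}2e+b_\alpha e',\ \ \tfrac{a_\alpha}2e-b_\alpha e'\Big),$$
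each with weight $v_\alpha/N$ and with its own coordinate vectors $e,e'$.

For two different pairs of types $\alpha$ and $\beta$, write $a=a_\alpha+a_\beta$ and $b=b_\alpha+b_\beta$. Then
$$A=a+2b,\qquad B=a+2b+\delta,\qquad C=2b+\delta,$$
and their contrast is
$$F_\delta(a,b)=g\Big(\frac{a+2b+\delta}{a+3b+\delta}\Big)-g\Big(\frac{a+2b}{a+3b+\delta}\Big).$$
The diagonal terms contribute $O(1/N)$. Letting $N\to\infty$ gives
$$\sum_{\alpha,\beta}v_\alpha v_\beta F_\delta(a_\alpha+a_\beta,\,b_\alpha+b_\beta)\ge0.$$
By (F1), $F_\delta$ is the Laplace transform of a finite nonnegative measure.

*Step 2: Analyticity.* In particular, $F_1(a,0)=g(1)-g(a/(a+1))$ extends holomorphically to $\operatorname{Re}a>0$. So $g$ extends holomorphically from $(0,1)$ to the disc $\Omega=\{|w-\frac12|<\frac12\}$.

*Step 3: A representation on $(2/3,1)$.* By Step 2, $F_\delta(a,b)$ is jointly smooth near $\delta=0$ for $a,b>0$. As $\delta\downarrow0$, the quotient $F_\delta/\delta$ therefore converges with all derivatives to
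$$\Psi(a,b)=\frac1{a+3b}\,g'\Big(\frac{a+2b}{a+3b}\Big).$$
By (F2), $\Psi$ is the Laplace transform of a nonnegative measure $\mu$, which is finite on compact sets.

Since $\Psi$ is homogeneous of degree $-1$, uniqueness gives $\mu(tE)=t\mu(E)$ for all $t>0$. Thus $\mu$ has no atom at the origin. In the coordinates $(t\theta,t(1-\theta))$, it equals $dt\,d\rho(\theta)$ for a finite nonnegative measure $\rho$ on $[0,1]$. It follows that
$$\Psi(a,b)=\int\frac{d\rho(\theta)}{\theta a+(1-\theta)b}.$$
Taking $a=3w-2$ and $b=1-w$ yields, for $2/3<w<1$,
$$g'(w)=\int\frac{d\rho(\theta)}{\ell_\theta(w)},\qquad\ell_\theta(w)=1-3\theta+(4\theta-1)w.\tag{11}$$

*Step 4: There are no poles in $(0,1)$.* We use the Pick-function argument familiar from Löwner's theory [18]. The right side of (11) is holomorphic on $(\mathbb C\setminus\mathbb R)\cup(2/3,1)$. So (11) holds at every nonreal point of $\Omega$. Since $\ell_\theta(3/4)=1/4$,
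$$\frac{\operatorname{Im}[(w-\frac34)g'(w)]}{\operatorname{Im}w}=\int\frac{d\rho(\theta)}{4|\ell_\theta(w)|^2}.$$
Let $w=x+\mathrm iy$ with $x\in(0,1)$ and $y\downarrow0$. Monotone convergence gives
$$\int\frac{d\rho(\theta)}{4\,\ell_\theta(x)^2}=\frac d{dx}\Big[\big(x-\tfrac34\big)g'(x)\Big].$$
The right side is integrable over every compact interval $I\subset(0,1)$. On the other hand, $\int_I\ell_\theta^{-2}\,dx=\infty$ if $\ell_\theta$ vanishes inside $I$. By Tonelli's theorem, $\rho$-almost every $\ell_\theta$ has no zero in $(0,1)$. Thus $\rho$ is carried by $[0,1/3]$, and (11) extends analytically to all of $(0,1)$.

*Step 5: Integration.* Put $M_\theta=\int_0^1dw/\ell_\theta(w)$. By (11) and continuity of $g$,
$$\int M_\theta\,d\rho(\theta)=g(1)-g(0)<\infty.$$
Since $M_0=M_{1/3}=\infty$, the measure $\rho$ is carried by $(0,1/3)$. For such $\theta$, put $\lambda=\theta/(1-3\theta)$. Then $\ell_\theta(w)=(1-3\theta)(1+(\lambda-1)w)$, so
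$$\int_0^w\frac{dx}{\ell_\theta(x)}=M_\theta\,g_\lambda(w).$$
Integrating (11) gives (3), where $\nu$ is the image of $M_\theta\,d\rho(\theta)$ under $\theta\mapsto\lambda$. □

### D. Proofs of Theorems 3 and 4

*Theorem 3.* Let $\bar d_{\rm w}$ and $\bar d_{\rm b}$ be the average within-cluster and between-cluster dissimilarities. Counting pairs gives
$$2\,\mathrm{SST}=(r-1)\bar d_{\rm w}+(m-r)\bar d_{\rm b},\qquad2\,\mathrm{SSW}=(m-c)\bar d_{\rm w}.$$
Hence, with $0/0=0$,
$$\mathsf R^2-\frac{c-1}{m-1}=\frac{(m-c)(m-r)}{2(m-1)}\cdot\frac{\bar d_{\rm b}-\bar d_{\rm w}}{\mathrm{SST}}.$$
Because the clusters have equal sizes, $\bar d_{\rm b}-\bar d_{\rm w}$ is the average of $U/2$ over all quadruples with $i\ne k$ in a cluster $p$ and $j\ne l$ in another cluster $q$.

Fix such a quadruple and let $D=m\,\mathrm{SST}$. Since $|U|\le D$,
$$\mathbb E[U/D]=\int_0^\infty\mathbb E\big[Ue^{-tD}\big]\,dt.$$
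Condition on the other $m-4$ samples. Then
$$D=S+\varphi(x_i)+\varphi(x_j)+\varphi(x_k)+\varphi(x_l)+\text{const},$$
where $\varphi(x)\ge0$ is the total dissimilarity from $x$ to those samples.

The conditional expectation of $Ue^{-tD}$ is thus a positive multiple of $I_1$, with $\alpha=2t$ and $\beta=t$, for the populations proportional to $e^{-t\varphi}P_p$ and $e^{-t\varphi}P_q$. These two populations coincide exactly when $P_p=P_q$. By Lemma 3, $\mathbb E[U/D]$ is zero if $P_p=P_q$ and positive otherwise. Averaging over quadruples finishes the proof. □

*Theorem 4.* Independence of the views clearly gives zero covariance.

In general, permuting the four samples permutes the three shares $2A/S$, $2B/S$, $2C/S$ in both views at once, and the shares of each view sum to $2$. So two different shares, one from each view, have covariance $-\frac12\operatorname{Cov}(w,\tilde w)$. For the link $g_1$, it follows that $\mathbb E[\kappa\tilde\kappa]=3\operatorname{Cov}(w,\tilde w)$.

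By (7) and Fubini's theorem,
$$\mathbb E[\kappa\tilde\kappa]=16\int_0^\infty\!\!\int_0^\infty\mathbb E\big[\langle\xi,\xi'\rangle e^{-|Z-Z'|^2}\big]\,dt\,d\tilde t,$$
where $\xi=e^{-2t|u|^2-2\tilde t|\tilde u|^2}\,u\otimes\tilde u$ and $Z=(t^{1/2}s,\ \tilde t^{1/2}\tilde s)$. Lemma 2 gives nonnegativity.

If the covariance vanishes, the integrand vanishes for some $t,\tilde t>0$. Apply the equality case of Lemma 2 with
$$f=\exp\big(-2t|s|^2-2\tilde t|\tilde s|^2+\langle a,s\rangle+\langle b,\tilde s\rangle\big).$$
This gives $F\,\nabla_a\nabla_bF=\nabla_aF\otimes\nabla_bF$, where
$$F(a,b)=\mathbb E\exp\big(-4t|X|^2-4\tilde t|\tilde X|^2+\langle a,X\rangle+\langle b,\tilde X\rangle\big).$$
The mixed derivatives of $\log F$ vanish, so $F(a,b)F(0,0)=F(a,0)F(0,b)$. The law of $(X,\tilde X)$ weighted by $e^{-4t|x|^2}e^{-4\tilde t|\tilde x|^2}$ is therefore a product measure. The weight is a positive product function, so the original law is a product too. □
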